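\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathcal{B}}
\newcommand{\SG}{\mathcal{SG}}
\newcommand{\SE}{\mathcal{SE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Bandit algorithms: A coupling proof that statistical robustness rules out logarithmic regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Ashutosh, Nair, Kagrecha and Jagannathan on stochastic multi-armed bandits. It says that an algorithm that is consistent over all bounded reward distributions has super-logarithmic regret on every instance with a suboptimal arm. The same holds for subGaussian distributions, for subexponential distributions, and for distributions with a finite moment of order greater than one. We give one short, self-contained proof for all four classes. The algorithm is run twice on the same rewards, with a rare bonus added to one arm in the second run, and the two runs agree until a bonus is drawn. The proof uses no relative entropy, no likelihood ratio and no earlier regret lower bound. It also yields an almost sure version of the theorem under a weaker hypothesis.
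\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $k$ arms and receives a reward drawn from that arm's unknown distribution. Its \emph{regret} is the expected reward lost by not always pulling an arm of largest mean. Given a bound on the support, the subGaussian parameter or a suitable moment of the rewards, the learner can keep its regret logarithmic in the horizon~\cite{LS}.

Ashutosh, Nair, Kagrecha and Jagannathan~\cite{ANKJ} asked what happens when no such bound is given. They call an algorithm \emph{statistically robust} if its regret grows more slowly than every power of the horizon throughout a broad class, such as that of all bounded distributions. Their main theorem~\cite[Theorem~1]{ANKJ} is that robustness forces super-logarithmic regret. They complement it with algorithms whose regret is slightly worse than logarithmic; we do not revisit those here.

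The proofs of this theorem that we know have two stages. The first is the general lower bound of Lai and Robbins~\cite{LR} and Burnetas and Katehakis~\cite{BK}, whose constant is the reciprocal of an infimum of relative entropies. The second shows that this infimum is zero. The first stage is usually quoted, but it contains all of the reasoning about the algorithm.

\medskip\noindent\textbf{Our contributions:}
First, we replace both stages by a single coupling. To show that an arm is pulled more than $C\log n$ times in $n$ rounds, we make it optimal by adding a rare bonus to its rewards. The bonus is so rare that $C\log n$ pulls all miss it with probability at least $n^{-1/2}$. The theorem then follows by multiplying the probabilities of two independent events.

Second, we observe that the same argument gives a super-logarithmic number of pulls almost surely. For this it suffices that the regret be $O(n^a)$ on every instance, for one fixed $a<1$.

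\medskip\noindent\textbf{Related literature:}
The proof in~\cite{ANKJ} quotes the general lower bound from~\cite[Theorem~16.2]{LS}. It then uses two perturbations, one of them taken from Agrawal, Juneja and Glynn~\cite{AJG}, according to whether the rewards are bounded above. Lattimore~\cite{Lat} had earlier ruled out logarithmic regret for subGaussian rewards of unknown scale. Hadiji and Stoltz~\cite{HS} proved the bounded case by mixing in a distant atom. The simplest complete route we know combines their perturbation with the short derivation of the general lower bound by Garivier, M\'enard and Stoltz~\cite{GMS}. We compare our proof with that route in Section~\ref{sec:main}.

The ideas we use have precedents. Hiding part of a mean in a rare event goes back to Bahadur and Savage~\cite{BS}, and to our recollection the additive form of this perturbation appears in~\cite{Lat}. Coupling two samples so that they agree unless a rare value occurs is used for mean estimation by Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO}. Examining the event that an arm is pulled at most $C\log n$ times, under an alternative that makes the arm optimal, is the plan of~\cite{LR}.

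The closest calculation we know is due to Do and Nguyen~\cite[Theorem~3(ii)]{DN}. They prove polynomial regret for algorithms with a prescribed logarithmic exploration budget, on two-armed instances with one deterministic arm. They also avoid entropy inequalities, using Markov's inequality and an explicit likelihood ratio on the event that no rare reward is observed. That ratio plays the same role as our probability of seeing no bonus. Their instance-dependent bound for consistent algorithms goes through relative entropy. Our contribution is the direct proof of the theorem of~\cite{ANKJ} in its full generality; neither the theorem nor the rare-reward idea is ours.

\medskip
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the theorem and explains the argument, and Section~\ref{sec:as} gives the almost sure version. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:as}.

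\section{Model and Preliminaries}\label{sec:model}

We follow the setting and notation of~\cite{ANKJ}.

\subsection{Preliminaries}

The distribution of a real random variable $X$ with finite mean belongs to
\begin{itemize}
\item $\B$, if $X$ is bounded;
\item $\SG$, if for some $v>0$ we have $\E[e^{\lambda(X-\E X)}]\le e^{v^2\lambda^2/2}$ for all real $\lambda$;
\item $\SE$, if for some $v,\alpha>0$ the same inequality holds for all $|\lambda|<1/\alpha$;
\item $\G$, if $\E[|X|^{1+\epsilon}]<\infty$ for some $\epsilon>0$.
\end{itemize}
We need only one property of these classes: each is closed under adding an independent bounded random variable. This routine fact is verified in Lemma~\ref{lem:closed}.

\subsection{Problem formulation}

Let $\M$ be a class of distributions. An instance $\nu=(\nu_1,\dots,\nu_k)\in\M^k$ has means $\mu_1,\dots,\mu_k$, best mean $\mu^*=\max_j\mu_j$, and gaps $\Delta_j=\mu^*-\mu_j$. Arm $j$ is \emph{suboptimal} if $\Delta_j>0$.

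The $s$-th pull of arm $j$ returns $X_{j,s}$, where the variables $X_{j,s}\sim\nu_j$ are independent. In each round, an algorithm $\pi$ selects an arm as a measurable function of the past arms, the past rewards, and a random seed $U$ that is independent of all the $X_{j,s}$. Writing $T_j(n)$ for the number of pulls of arm $j$ in the first $n$ rounds, the regret is
\[
R_n(\pi,\nu)=\sum_{j=1}^k\Delta_j\,\E[T_j(n)].
\]
We call $\pi$ \emph{consistent} over $\M^k$ if $R_n(\pi,\nu)=o(n^a)$ for every $\nu\in\M^k$ and every $a>0$.

\section{Impossibility of logarithmic regret via coupling}\label{sec:main}

In this section, we state the theorem of~\cite{ANKJ}, preceded by the bound on individual arms from which it follows.

\begin{theorem}\label{thm:main}
Let $\M\in\{\B,\SG,\SE,\G\}$, let $\pi$ be consistent over $\M^k$, and let $\nu\in\M^k$. Then $\E[T_i(n)]/\log n\to\infty$ for every arm $i$. In particular, if $\nu$ has a suboptimal arm, then
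\[
\lim_{n\to\infty}\frac{R_n(\pi,\nu)}{\log n}=\infty.
\]
\end{theorem}

The existence of a suboptimal arm is implicit in~\cite{ANKJ}. It is necessary, since the regret is otherwise zero.

Appendix~\ref{app:main} contains the proof, which is little longer than the following outline. Fix $C>0$. Form an instance $\nu'$ by adding a rare bonus to arm $i$, large enough that this arm beats every other by at least $1$. Choose its frequency so that the first $C\log n$ pulls carry no bonus with probability at least $n^{-1/2}$. When that happens, a run on $\nu$ that pulls arm $i$ at most $C\log n$ times is repeated exactly on $\nu'$, where it wastes at least $n/2$ rounds. Hence, for large $n$,
\[
R_n(\pi,\nu')\ \ge\ \tfrac12\sqrt n\;\Prob\big(T_i(n)\le C\log n\big).
\]
Consistency on $\nu'$ forces the probability on the right to vanish, and $C$ is arbitrary.

For comparison, once the alternative instance is chosen, the route through~\cite{GMS,HS} needs
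\begin{itemize}
\item the chain rule for relative entropy along an adaptively generated history;
\item the data-processing inequality, extended to expectations of $[0,1]$-valued variables;
\item a lower bound on the relative entropy of two Bernoulli distributions;
\item a bound on the relative entropy between the original and perturbed arms.
\end{itemize}
The proof in~\cite{LS} uses the Bretagnolle--Huber inequality in place of the middle two steps. The coupling replaces all four steps by the fact that an algorithm given the same inputs makes the same choices. It also needs no upper bound on the regret under $\nu$ itself, and no case distinction on the support of $\nu_i$.

\section{Almost sure impossibility under weaker consistency}\label{sec:as}

The exponent $1/2$ above was chosen for convenience. Making the bonus rarer gives the following strengthening, which is not needed for Theorem~\ref{thm:main}.

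\begin{theorem}\label{thm:as}
Let $\M\in\{\B,\SG,\SE,\G\}$ and $a\in(0,1)$. Suppose that $R_n(\pi,\nu)=O(n^a)$ for every $\nu\in\M^k$, with a constant that may depend on $\nu$. Then, on every instance in $\M^k$ and for every arm $i$,
\[
\frac{T_i(n)}{\log n}\to\infty\quad\text{almost surely},
\qquad\text{and}\qquad
\frac{\E[T_i(n)]}{\log n}\to\infty.
\]
\end{theorem}

Two points are worth noting.
\begin{itemize}
\item The super-logarithmic cost of robustness is paid on almost every run, so it cannot be attributed only to rare runs with very large loss.
\item Allowing regret as large as $n^{0.99}$ across the class does not buy logarithmic regret on even one instance with a suboptimal arm. Relaxations of consistency of this kind were studied for the classical lower bound by Salomon, Audibert and El Alaoui~\cite{SAE}.
\end{itemize}
Theorem~\ref{thm:as} is proved in Appendix~\ref{app:as}.

\section{Concluding remarks}

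The conflict between robustness and logarithmic regret comes from the chance that logarithmically many samples all miss a rare bonus. Our proofs apply unchanged to any class of integrable distributions that is closed under adding an independent, bounded, nonnegative variable. Examples are all integrable distributions, and all nonnegative distributions with finite support. The coupling does not replace the bound of~\cite{LR,BK} in general. For classes where logarithmic regret is attainable, it is relative entropy that identifies the optimal constant.

\appendix

\section{Proof of Theorem~\ref{thm:main} -- Impossibility of logarithmic regret}\label{app:main}

\begin{proof}
Fix an arm $i$ and a constant $C>0$, and set $p=e^{-1/(2C)}$. Let $Y_1,Y_2,\dots$ be i.i.d.\ bonuses, independent of the rewards and the seed, equal to $0$ with probability $p$ and to $(\Delta_i+1)/(1-p)$ otherwise.

Run $\pi$ on $\nu$. Then run it again with the same seed and the same rewards, except that $X_{i,s}$ is replaced by $X_{i,s}+Y_s$ for every $s$. The second run is a run on an instance $\nu'$, which lies in $\M^k$ by Lemma~\ref{lem:closed} below. In $\nu'$, arm $i$ has mean $\mu^*+1$, so every other arm has gap at least $1$.

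Take $n$ large enough that $C\log n\le n/2$, and consider the events
\begin{align*}
E_1&:\quad T_i(n)\le C\log n\ \text{ in the first run},\\
E_2&:\quad Y_s=0\ \text{ for all } s\le C\log n.
\end{align*}
They are independent, because the first run does not involve the bonuses. Also, $\Prob(E_2)\ge p^{C\log n}=n^{-1/2}$.

On $E_1\cap E_2$, none of the rewards drawn in the first $n$ rounds of the first run has been altered. By induction on the round, the two runs therefore choose the same arms and receive the same rewards through round $n$. In particular, the second run pulls arms other than $i$ at least $n/2$ times. Thus
\begin{equation}\label{eq:key}
R_n(\pi,\nu')\ \ge\ \frac n2\,\Prob(E_2)\,\Prob(E_1)\ \ge\ \frac{\sqrt n}{2}\,\Prob\big(T_i(n)\le C\log n\big).
\end{equation}

The instance $\nu'$ does not depend on $n$, so the left side is $o(\sqrt n)$ by consistency. Hence $\Prob(T_i(n)>C\log n)\to1$, which gives $\liminf_n\E[T_i(n)]/\log n\ge C$. Since $C$ is arbitrary, $\E[T_i(n)]/\log n\to\infty$. The statement on regret follows from $R_n(\pi,\nu)\ge\Delta_i\,\E[T_i(n)]$ with $i$ suboptimal.
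\end{proof}

It remains to check the closure property.

\begin{lemma}\label{lem:closed}
Let $\M\in\{\B,\SG,\SE,\G\}$. If the distribution of $X$ is in $\M$, and $Y$ is bounded and independent of $X$, then the distribution of $X+Y$ is in $\M$.
\end{lemma}

\begin{proof}
For $\B$ and $\G$, this is the triangle inequality in $L^\infty$ and $L^{1+\epsilon}$. For $\SG$ and $\SE$, choose $b>0$ with $|Y-\E Y|\le b$. Bounding $z\mapsto e^{\lambda z}$ by its chord on $[-b,b]$ gives
\[
\E[e^{\lambda(Y-\E Y)}]\le\cosh(\lambda b)\le e^{b^2\lambda^2/2}.
\]
By independence, $X+Y$ satisfies the defining inequality with $v^2+b^2$ in place of $v^2$, for the same range of $\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:as} -- Almost sure impossibility}\label{app:as}

\begin{proof}
Fix an instance, an arm $i$ and $C>0$, and set $\eta=(1-a)/2$. Repeat the construction of Appendix~\ref{app:main} with $p=e^{-\eta/C}$, so that $\Prob(E_2)\ge n^{-\eta}$. The first inequality in~\eqref{eq:key} used no assumption on $\pi$. For large $n$, it now gives
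\[
\Prob\big(T_i(n)\le C\log n\big)\ \le\ 2n^{\eta-1}R_n(\pi,\nu')\ =\ O(n^{-\eta}).
\]
These probabilities are summable along $n=2^\ell$. By the Borel--Cantelli lemma, almost surely $T_i(2^\ell)>C\ell\log2$ for all large $\ell$. For such $\ell$ and for $2^\ell\le n<2^{\ell+1}$,
\[
\frac{T_i(n)}{\log n}\ \ge\ \frac{T_i(2^\ell)}{(\ell+1)\log2}\ >\ \frac{C\ell}{\ell+1}.
\]
So $\liminf_n T_i(n)/\log n\ge C$ almost surely. Intersecting these events over $C=1,2,\dots$ proves the first assertion, and Fatou's lemma gives the second.
\end{proof}

\end{document}
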